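# Variance-Reduction Stochastic Gradient MCMC with Limited Storage: The Optimal Tradeoff

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduction for stochastic gradient Markov chain Monte Carlo (SG-MCMC) usually requires either full passes over the $N$ data or a table with $N$ entries. We determine what can be achieved with random minibatches and limited storage alone. Consider posteriors that satisfy a Poincaré inequality, with trace-norm condition number $\kappa$ and gradient noise $\sigma$. Suppose a sampler keeps $S$ bits between minibatches and may evaluate each minibatch at $k$ points chosen in advance. We prove that the minimax long-run cost per effective sample is, up to logarithmic factors,
$$\min\Big\{\sigma^2,\ \kappa^2,\ \kappa\sqrt{N+N^2/(Sk)}\Big\}.$$
For diffuse posteriors in polylogarithmic dimension, polylogarithmic storage therefore gives no polynomial gain from variance reduction, and a single chain needs about $N$ bits for the full gain. When many chains share their bookkeeping, about $\sqrt N$ bits are necessary and sufficient to match algorithms with unlimited storage and unrestricted access to the data.

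## 1 Introduction

SG-MCMC scales Bayesian learning to large data sets by using a random minibatch in each iteration (Welling and Teh 2011; Chen, Ding and Carin 2015). The price is gradient noise. Variance reduction removes much of this noise (Dubey et al. 2016). However, the usual schemes need repeated full passes, as in SVRG (Johnson and Zhang 2013), or one table entry per datum, as in SAGA (Defazio, Bach and Lacoste-Julien 2014). Chen et al. (2017) sought a practical scheme that needs neither. They proposed computing the reference gradient, or *anchor* gradient, from a second minibatch.

Their analysis compares upper bounds for particular algorithms, which leaves two questions open:

*i*) How accurate can any sampler be, given random minibatches, a computational budget and a storage limit?

*ii*) Which algorithm attains this accuracy, and how much storage does it need to compete with unrestricted methods?

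We answer both questions up to logarithmic factors, without assuming log-concavity.

To state the results, let $\rho$ be the posterior and let $\bar\phi=\int\phi\,d\rho$ for a test function $\phi$. A sampler produces $\theta_1,\dots,\theta_L$ without knowing $\phi$, and the estimate is $\hat\phi_L=\frac1L\sum_l\phi(\theta_l)$. We say it delivers $m$ *effective samples* if the mean squared error (MSE) $\mathbb E(\hat\phi_L-\bar\phi)^2$ is at most $1/m$ for every measurable $\phi$ with $|\phi|\le1$. With the parameters of Section 2, put
$$N_*=N+\frac{N^2}{Sk},\qquad \Psi=\min\{\sigma^2,\ \kappa^2,\ \kappa\sqrt{N_*}\}.$$

For (*i*), we show that $m$ effective samples cost at least $m\Psi$, up to logarithms. In effect, limited storage enlarges the data set from $N$ to $N_*$. For (*ii*), we give an algorithm with this cost. The three terms of $\Psi$ correspond to no anchor, one fixed anchor and refreshed anchors. The factor $k$ arises because $k$ chains can share one record of which data have been seen.

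## 2 Preliminaries

Write the posterior on $\mathbb R^r$ as $\rho\propto e^{-U}$, where
$$U=\frac1N\sum_{i=1}^Nf_i,\qquad f_i(\theta)=-N\log p(d_i\mid\theta)-\log p(\theta).$$
We take $N$ even and choose the unit of length so that the Poincaré constant is at most one.

**Assumption 1.** The $f_i$ are $C^2$. For parameters $\sigma^2\ge\kappa\ge1$:

- $\operatorname{Var}_\rho g\le\mathbb E_\rho|\nabla g|^2$ for all smooth $g$.
- $\|\nabla^2f_i\|_{\rm tr}\le\kappa$ and $|\nabla f_i-\nabla U|\le\sigma$ everywhere.
- $|\mathbb E_\rho\theta|\le\kappa$, and the sampler is told an initial distribution $\mu_0\le\kappa\rho$.

The trace norm $\|\cdot\|_{\rm tr}$ equals the operator norm for rank-one matrices, such as the Hessians of generalized linear log-likelihoods.

Suppose each log-likelihood has derivatives of order one, and the posterior has Poincaré constant $C_P$ in the original units. Then $\kappa\asymp NC_P$ and $\sigma^2\asymp N^2C_P$. A posterior concentrating at a point has $C_P\asymp1/N$. We call the case $C_P\asymp1$, where $\kappa\asymp\sigma\asymp N$, the *diffuse regime*. It describes posteriors with directions that the data do not determine.

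**Assumption 2.** An $(S,k)$-sampler keeps at most $S$ bits between iterations. It also has free access to the iteration number and to a read-only random seed that is independent of the minibatches. An iteration has three parts.

1. The sampler chooses a size $1\le n\le N/2$ and at most $k$ points of $\mathbb R^r$.
2. It receives $n$ uniformly random indices, drawn without replacement, one at a time. On seeing $i$, and before seeing the next index, it may evaluate $\nabla f_i$ at any of the chosen points or at none.
3. It updates its storage and may emit one sample to a write-only output.

The number $L$ of emitted samples is fixed. The *budget* $T$ bounds the number of drawn indices plus the number of gradient evaluations. All other computation, and workspace within an iteration, is free.

Draws must be charged, since otherwise a sampler could wait for any index it wants. Let $T^*(m)$ be the least budget with which some $(S,k)$-sampler delivers $m$ effective samples for every problem satisfying Assumption 1.

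We put $\lambda=\log(N\kappa\sigma m)$, and a tilde hides powers of $\lambda$. The letters $C$ and $c$, with or without subscripts, denote positive absolute constants.

Our algorithm imitates the proximal sampler of Lee, Shen and Tian (2021). One step from $\theta$ draws $z\sim\mathcal N(\theta,hI)$ and then draws the next point from
$$\rho_z(\theta')\propto\exp\{-U(\theta')-|\theta'-z|^2/(2h)\}.$$
This chain is reversible with respect to $\rho$.

**Lemma 1** (Chen et al. 2022). *Under Assumption 1, the law $\mu_l$ after $l$ steps satisfies $\chi^2(\mu_l\|\rho)\le(1+h)^{-2l}\chi^2(\mu_0\|\rho)$.*

## 3 Variance-Reduction SG-MCMC with Limited Storage

We first give the lower bound, then describe an algorithm and show that it attains the bound. Proofs are in the supplementary material.

### 3.1 The necessity of storage

The lower bound rests on a problem about a string $x\in\{\pm1\}^N$. A *tester* is a randomized algorithm that receives minibatches as in Assumption 2. On seeing an index $i$, it decides whether to read $x_i$. On every input it obeys three limits:

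- it keeps at most $S$ bits between minibatches, including its clock;
- it draws at most $D$ indices;
- it makes at most $Q$ reads.

Its final state determines whether it accepts. Let $a(y)$ be its acceptance probability when $x$ is uniform subject to $\sum_ix_i=y$.

**Theorem 2.** *There is $c_0>0$ such that, for even $2\le\Delta\le N$, we have $|a(\Delta)-a(0)|\le1/10$ in each of the following cases:*

1. *$Q\le c_0\min\{N,N^2/\Delta^2\}$. Here the tester may have unlimited storage and choose its indices.*
2. *$S(D+N)\log N\le c_0N^2$ and $(Q+N)\Delta^2\log N\le c_0N^2$.*

Plain averaging detects the gap with about $N^2/\Delta^2$ reads. Exact summation needs only $N$ reads, but about $N^2/S$ draws. Theorem 2 rules out anything substantially better, even for a tester that sees many more indices than it reads and selects among them adaptively.

The proof compares each run with a run in which one index is withheld whenever it would be read. That second run does not depend on the withheld bit. We combine truncated versions of these likelihood ratios into a score for the sum of the bits. The storage limit controls the loss from truncation, and the number of reads controls the second moment of the score.

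To obtain a hard posterior, we divide $\mathbb R^r$ into many cells and attach a string to each cell. Cells whose string sums to $\Delta$ carry extra mass, and an accurate sampler must find most of them.

**Theorem 3.** *Suppose $m\ge C_0$, $\min\{N,\kappa\}\ge\lambda^{15}$ and $2\lambda\le r\le\kappa/2$. For all $S,k\ge1$,*
$$T^*(m)\ge m\Psi/\lambda^{17}.$$
*The same bound with $N_*$ replaced by $N$ holds for samplers that have unlimited storage, choose their indices and points freely, and pay only for evaluations.*

Assumption 1 forces $r\le\kappa$ (Appendix D), so the upper restriction on $r$ loses only a factor of two.

### 3.2 A shared-sweep variance reduction algorithm

Given an anchor $\tilde\theta$, we use the unbiased gradient estimate
$$G_i(\theta)=\nabla f_i(\theta)-\nabla f_i(\tilde\theta)+\nabla U(\tilde\theta).$$
Computing $\nabla U(\tilde\theta)$ from random indices takes about $N+N^2/S$ draws, most of which are discarded. Which draws are discarded does not depend on $\tilde\theta$. One sweep can therefore serve $k$ anchors, at a cost of about $N_*$ each.

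If anchors are refreshed every $N_*$ steps, the gradient variance is about $\kappa^2N_*h$. A step can be simulated cheaply when this variance is below $1/h$, which gives $1/h\approx\kappa\sqrt{N_*}$.

> **Algorithm 1: Shared-sweep SG-MCMC.**
>
> Set $p=C_1\lambda$, $h=c_1/(p^4\Psi)$ and $b=\lceil2p/h\rceil$. Repeat the following until $2m$ samples have been emitted.
>
> 1. Start $k$ chains at independent draws from $\mu_0$.
> 2. For $l=0,\dots,b-1$: if $\lceil N_*\rceil$ divides $l$, make each chain's current point its anchor and call **Sweep**. Then advance each chain by **Step**.
> 3. Emit the final points.
>
> **Sweep.** Split the indices into blocks of size $\lfloor S/2\rfloor$, the last possibly smaller. For each block, keep one flag per index and draw $\lceil2pN\rceil$ single indices. When an index $i$ of the block first appears, flag it and add $\nabla f_i(\tilde\theta)/N$ to the running sum of every anchor $\tilde\theta$.
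>
> **Step** from $\theta$. Draw $z\sim\mathcal N(\theta,hI)$. Repeat the following trial until one succeeds.
>
> - Draw $g\sim\mathcal N(0,I)$ and perform a Poisson(2) number of tests.
> - In each test, draw fresh $g'\sim\mathcal N(0,I)$, $s\sim\mathrm{Unif}[0,\pi/2]$ and a single index $i$. Compute
> $$V=-\tfrac\pi2\sqrt h\,\big\langle G_i\big(z+\sqrt h(g\sin s+g'\cos s)\big),\ g\cos s-g'\sin s\big\rangle.$$
> The test passes with probability $(1+\bar V)/2$, where $\bar V$ is $V$ clipped to $[-1,1]$.
> - If all tests pass, return $z+\sqrt h\,g$.
>
> If $\Psi=\sigma^2$, use $G_i=\nabla f_i$ and no anchors. Otherwise, if $\Psi=\kappa^2$, use a single anchor drawn from $\mu_0$ for the whole run.

The routine **Step** is the first-order rejection sampler of Chen et al. (2026a, 2026b).

### 3.3 Comparison with existing variance-reduction algorithms

In finite precision, the algorithm of Chen et al. (2017) is an $(S,2)$-sampler with $S=\tilde O(r)$, provided its anchor minibatch has size at most $N/2$. Its MSE analysis adds the variances of individual iterations. That accounting omits the correlation between iterations that share an inexact anchor. Theorem 3 applies to this algorithm for all admissible minibatch sizes, refresh intervals and step sizes.

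SAGA-LD (Dubey et al. 2016) fits Assumption 2 with $S=\tilde O(Nr)$ once its table is initialized. SVRG-LD uses full passes and is covered by the last statement of Theorem 3. Algorithm 1 differs from these methods in building exact anchor gradients from random indices and spreading the cost over many chains.

### 3.4 Convergence rate

**Theorem 4.** *Let $k\ge2$, $S\ge C_0kr\lambda$ and $m\ge\max\{k,N^2/\kappa^2\}$. Algorithm 1 can be implemented as an $(S,k)$-sampler with budget $C\lambda^6m\Psi$. Its output is within total variation distance $1/(8m)$ of $2m$ independent posterior samples, so its MSE is at most $1/m$.*

*Consequently, when the conditions of Theorem 3 also hold,*
$$T^*(m)=\tilde\Theta\Big(m\cdot\min\Big\{\sigma^2,\ \kappa^2,\ \kappa\sqrt{N+N^2/(Sk)}\Big\}\Big).$$

Equivalently, the minimax MSE at budget $T$ is $\tilde\Theta(\Psi/T)$ in this range.

**Corollary 5.** *Consider the diffuse regime with $N\le m\le N^{O(1)}$, $2\lambda\le r\le\lambda^{O(1)}$ and $2C_0r\lambda\le S\le N$. Suppose each of the $k$ points occupies at least one bit of storage, so that $k\le S$.*

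1. *With polylogarithmic storage, the optimal cost per effective sample is $\tilde\Theta(N^2)$. It is attained without variance reduction.*
2. *With any fixed $k\ge2$, the optimal cost is $\tilde\Theta(N^2/\sqrt S)$.*
3. *With the best choice of $k$, the optimal cost is $\tilde\Theta(N^{3/2}+N^2/S)$.*

*Unrestricted samplers need $\tilde\Omega(N^{3/2})$. Hence $\tilde\Theta(\sqrt N)$ bits are necessary and sufficient to match them.*

*Proof.* Here $\Psi\asymp N^{3/2}+N^2/\sqrt{Sk}$. Apply Theorems 3 and 4, taking $k=\lfloor S/(C_0r\lambda)\rfloor$ for the upper bound in case 3. The anchor-free version of the algorithm costs $\tilde O(\sigma^2)=\tilde O(N^2)$ per sample by the same proof. ∎

**Remark 1.** These are worst-case, long-run results. They do not conflict with gains observed on particular models or in short runs.

**Remark 2.** The storage-dependent lower bound requires the $k$ points to be chosen before the indices are seen. We do not know the tradeoff for samplers that compute new points from the index, or for estimators that know $\phi$ in advance.

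## 4 Related Work

Fixed anchors were studied by Baker et al. (2019), and refreshed anchors under isoperimetry by Kinoshita and Suzuki (2022). The closest upper bounds are those of Lee, Shen and Tian (2021) and Chen et al. (2026b). The latter obtain the $\sigma^2$ dependence for noisy gradients. For finite sums with chosen indices and operator-norm smoothness, they obtain $\tilde O(N+\kappa\sqrt{Nr})$ and ask for the optimal complexity. Our algorithm builds on theirs. The shared sweep and the dimension-free trace-norm analysis are what we add.

Limits of subsampling were studied by Nagapetyan et al. (2017) and Johndrow, Pillai and Smith (2020). Chatterji, Bartlett and Long (2022) and Ou and Wang (2026) give lower bounds for generic noisy oracles. Zhou and Suzuki (2026) prove a lower bound linear in the condition number for exact gradients under a log-Sobolev inequality. These works do not give a tradeoff with storage. Hiding mass in a small region, as we do, is a standard device in sampling lower bounds.

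Arjevani (2017) and Arjevani et al. (2020) identify an $N^2$ barrier for finite-sum optimization when indices are hidden. The closest precedent for Theorem 2 is the random-query model of Raz and Zhan (2020), where indices are visible and every drawn bit is read. They prove $DS=\tilde\Omega(N^2)$ for zero-error computation of parity and majority, and Dinur (2024) extends this to bounded error. Theorem 2 allows a gap and counts reads separately from draws. Our application needs both features. The block-by-block sweep is the standard coupon-collecting procedure in their model.

Our proofs also borrow the pinning method (Montanari 2008; Raghavendra and Tan 2012), the exponential bound for multiplicative systems (Azuma 1967), and the forward–backward martingale decomposition in the form used by Naor et al. (2006).

## 5 Conclusion

We have determined, up to logarithms, how computation and storage limit the accuracy of minibatch samplers under a Poincaré inequality. In the worst case over diffuse posteriors, a sampler that stores only a few low-dimensional vectors gains at most logarithmic factors from variance reduction. A table of size $N$ is nevertheless unnecessary, because about $\sqrt N$ chains sharing about $\sqrt N$ flags attain the unrestricted optimum.

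## References

- Arjevani, Y. 2017. Limitations on variance-reduction and acceleration schemes for finite sum optimization. *NeurIPS*.
- Arjevani, Y.; Daniely, A.; Jegelka, S.; Lin, H. 2020. On the complexity of minimizing convex finite sums without using the indices of the individual functions. arXiv:2002.03273.
- Azuma, K. 1967. Weighted sums of certain dependent random variables. *Tôhoku Math. J.* 19.
- Baker, J.; Fearnhead, P.; Fox, E.; Nemeth, C. 2019. Control variates for stochastic gradient MCMC. *Stat. Comput.* 29.
- Bakry, D.; Gentil, I.; Ledoux, M. 2014. *Analysis and Geometry of Markov Diffusion Operators*. Springer.
- Chatterji, N.; Bartlett, P.; Long, P. 2022. Oracle lower bounds for stochastic gradient sampling algorithms. *Bernoulli* 28.
- Chen, C.; Ding, N.; Carin, L. 2015. On the convergence of stochastic gradient MCMC algorithms with high-order integrators. *NeurIPS*.
- Chen, C.; Wang, W.; Zhang, Y.; Su, Q.; Carin, L. 2017. A convergence analysis for a class of practical variance-reduction stochastic gradient MCMC. arXiv:1709.01180.
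- Chen, F.; Chewi, S.; Daskalakis, C.; Rakhlin, A. 2026a. High-accuracy sampling for diffusion models and log-concave distributions. Preprint.
- Chen, F.; Chewi, S.; Daskalakis, C.; Rakhlin, A. 2026b. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.
- Chen, Y.; Chewi, S.; Salim, A.; Wibisono, A. 2022. Improved analysis for a proximal algorithm for sampling. *COLT*.
- Defazio, A.; Bach, F.; Lacoste-Julien, S. 2014. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. *NeurIPS*.
- Dinur, I. 2024. Time-space lower bounds for bounded-error computation in the random-query model. *SODA*; ECCC TR23-084.
- Dubey, A.; et al. 2016. Variance reduction in stochastic gradient Langevin dynamics. *NeurIPS*.
- Johndrow, J.; Pillai, N.; Smith, A. 2020. No free lunch for approximate MCMC. arXiv:2010.12514.
- Johnson, R.; Zhang, T. 2013. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*.
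- Kinoshita, Y.; Suzuki, T. 2022. Improved convergence rate of stochastic gradient Langevin dynamics with variance reduction and its application to optimization. *NeurIPS*.
- Lee, Y. T.; Shen, R.; Tian, K. 2021. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*.
- Montanari, A. 2008. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19.
- Nagapetyan, T.; et al. 2017. The true cost of stochastic gradient Langevin dynamics. arXiv:1706.02692.
- Naor, A.; Peres, Y.; Schramm, O.; Sheffield, S. 2006. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Math. J.* 134.
- Ou, W.; Wang, X. 2026. Tight sampling complexity with stochastic gradient oracles in fixed dimensions. arXiv:2609.12590.
- Raghavendra, P.; Tan, N. 2012. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.
- Raz, R.; Zhan, W. 2020. The random-query model and the memory-bounded coupon collector. *ITCS*.
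- Welling, M.; Teh, Y. W. 2011. Bayesian learning via stochastic gradient Langevin dynamics. *ICML*.
- Zhou, H.; Suzuki, T. 2026. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813.

---

# Supplementary Material

## A Basic Tools

We use the following standard facts. For (F1)–(F3), see Bakry, Gentil and Ledoux (2014).

**(F1)** An $\alpha$-strongly log-concave law has Poincaré constant at most $1/\alpha$. A product has the largest constant of its factors. Multiplying a density by a function with values in $[1,M]$ and normalizing increases the constant by at most a factor $M$.

**(F2)** If the Poincaré constant is $P$ and $g$ is 1-Lipschitz, then $\|g-\mathbb Eg\|_p\le Cp\sqrt P$ for $p\ge2$.

**(F3)** Under $\gamma=\mathcal N(z,hI)$, a 1-Lipschitz function exceeds its mean by $\sqrt{2ht}$ with probability at most $e^{-t}$. Also $W_2^2(\nu,\gamma)\le h^2\,\mathbb E_\nu|\nabla\log(d\nu/d\gamma)|^2$.

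**(F4)** Euclidean martingale differences satisfy $\|\sum_j\xi_j\|_p^2\le Cp\sum_j\|\xi_j\|_p^2$ for $p\ge2$ (see Naor et al. 2006).

**(F5)** If $\mathbb Ee^{\langle u,\xi\rangle}\le e^{B^2|u|^2/2}$ for all $u$, then $\mathbb E|\mathbb E[\xi\mid X]|^2\le2B^2I(\xi;X)$. This is the Donsker–Varadhan inequality applied to linear functions.

For a finite real sequence $y$, define
$$\|y\|_{[t]}=\max_{s\le t}|y_1+\dots+y_s|+\Big(\sum_{s\le t}y_s^2\Big)^{1/2}.$$
Write $\|y\|$ when $t$ is the full length. Let $\varphi(y)=e^{-y}-1+y$.

**Lemma 6.** *Let $(y_t)$ be adapted and let $\iota_t,\gamma_t\ge0$ be predictable. Suppose*
$$\mathbb E[\varphi(y_t)\mid\mathcal F_{t-1}]\le\iota_t,\qquad|\mathbb E[y_t\mid\mathcal F_{t-1}]|\le\iota_t+\gamma_t.$$
*Then $\mathbb E\min\{1,\|y\|^2\}\le C\,\mathbb E[\sum_t\iota_t+(\sum_t\gamma_t)^2]$.*

*Proof.* We have $\varphi(y)\ge e^{-1}\min\{y^2,|y|\}$. Put $\hat y_t=y_t\mathbf 1\{|y_t|\le1\}$. Both $\mathbb P(\hat y\ne y)$ and $\mathbb E\sum_t\hat y_t^2$ are at most $e\,\mathbb E\sum_t\iota_t$. Also $|\mathbb E[\hat y_t\mid\mathcal F_{t-1}]|\le(1+e)\iota_t+\gamma_t$.

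Apply Doob's $L^2$ inequality to the martingale part of $\sum_t\hat y_t$. For the drift, use $\min\{1,(\sum_t\iota_t)^2\}\le\sum_t\iota_t$. ∎

## B Proof of Theorem 2

In case 1, exchangeability shows that the newly read bits form a sample without replacement, however the indices are chosen. Take $c_0\le1/4$. During the first $N/4$ reads, the conditional probabilities of $+1$ under the two input laws differ by at most $\Delta/N$. Under sum zero they lie in $[1/4,3/4]$. The total KL divergence is thus at most $6Q\Delta^2/N^2$, and Pinsker's inequality finishes this case.

For case 2, put
$$\bar Q=(Q+N)\log N,\qquad W=N/\sqrt{\bar Q},\qquad\varepsilon=200c_0.$$
Then $\Delta\le\sqrt{c_0}\,W$ and $W\le\sqrt N$. Taking $c_0$ small forces $N$ and $W$ to be large. The constants $C$ in this appendix do not depend on $c_0$.

### B.1 Rounds and withheld indices

Generate a minibatch of size $n$ as follows. Scan all indices in a fresh uniformly random order. Keep each independently with probability
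$$\delta=\frac{3(n+60\log N)}{2N}\le0.8,$$
and present the first $n$ kept indices. If fewer than $n$ are kept, halt and reject. By Chernoff's bound this has probability at most $N^{-5}$ per minibatch. Since $D\le N^2$, acceptance probabilities change by at most $N^{-3}$. We analyze the modified tester, which has at most $S+1$ bits.

Group the minibatches into rounds, ending a round once the sum of its values of $\delta$ reaches 1. Within a round, $\prod(1-\delta)^{-1}\le B:=40$. After padding with empty rounds, there are a fixed number $R\le1+100D(\log N)/N$ of rounds. Hence
$$R(S+1)\le\varepsilon N.\tag{1}$$
Given $x$, the states $\mathsf s_t$ at the ends of the rounds form a Markov chain.

Call a position in a scan *exposed* if keeping its index would make the tester read the corresponding bit. We draw the tester's randomness for this decision first, so exposure is determined before the keep decision. Let $\zeta_{ti}$ be the product of
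$$\mathbf 1\{\text{not kept}\}/(1-\delta)$$
over all exposed positions of index $i$ in round $t$. Thus $0\le\zeta_{ti}\le B$.

For a set $J$ of indices, $\prod_{i\in J}\zeta_{ti}$ is the likelihood ratio of the experiment in which indices in $J$ are never kept at exposed positions. This has two consequences:

- the product has conditional mean one given the earlier rounds;
- the law of the round, tilted by this product, does not depend on $(x_i)_{i\in J}$, because those bits are never read.

In particular, the $\zeta_{ti}$ for different $i$ are conditionally uncorrelated.

Put $v_{ti}=\operatorname{Var}(\zeta_{ti}\mid\mathsf s_{t-1})$. The partial products defining $\zeta_{ti}$ form a martingale. At an exposed position its increment has conditional variance at most $5B^2\delta$, while a read occurs with probability $\delta$. Therefore, for every input,
$$\sum_{t,i}\mathbb Ev_{ti}\le CQ.\tag{2}$$

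### B.2 The influence of one index and of two indices

We add side information that will weaken the dependence between pairs of indices. Draw $\tau$ uniformly from $[0,\tau_0]$, where $\tau_0=\varepsilon N/\bar Q$. Given the run and $\tau$, draw independent counts $\nu_{ti}\sim\text{Poisson}(\tau\zeta_{ti})$. The tester does not see them.

The *transcript* consists of $\tau$ and all pairs $(\mathsf s_t,\nu_t)$. Let $(\mathcal F_t)$ be its filtration, with $\mathcal F_0$ generated by $\tau$. Given $\tau$, the transcript is discrete.

Write $\mathbb P_x$ for its law on input $x$. Write $\mathbb P_x^i$ and $\mathbb P_x^{ij}$ for the laws obtained by tilting every round for $J=\{i\}$ and $J=\{i,j\}$. Under each law, a round depends on the past only through $\tau$ and the previous state. The one-step likelihood ratios with respect to $\mathbb P_x$ are therefore
$$\ell_{ti}=\mathbb E_x[\zeta_{ti}\mid\mathcal F_t],\qquad\ell_{tij}=\mathbb E_x[\zeta_{ti}\zeta_{tj}\mid\mathcal F_t]\quad(i\ne j).$$
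Put $c_t=\operatorname{Cov}_x(\zeta_t\mid\mathcal F_t)$ and $\Gamma_t=\operatorname{Cov}_x(\ell_t\mid\mathcal F_{t-1})$, where $\ell_t=(\ell_{ti})_i$. The law of total covariance gives
$$\Gamma_t+\mathbb E_x[c_t\mid\mathcal F_{t-1}]=\operatorname{diag}(v_t).\tag{3}$$

Let $y_i=(\log\ell_{ti})_t$. Let $t_i$ be the first $t$ with $\|y_i\|_{[t]}>3$, or $\infty$ if there is none. With $\mathrm{kl}(u,v)=u\log(u/v)-u+v$, define
$$\iota_{ti}=\mathbb E_x[\mathrm{kl}(\ell_{ti},1)\mid\mathcal F_{t-1}],\qquad\iota_{tij}=\mathbb E_x[\mathrm{kl}(\ell_{tij},\ell_{ti}\ell_{tj})\mid\mathcal F_{t-1}],$$
$$\gamma_{ij}=\sum_{t\le t_i\wedge t_j}|\Gamma_{tij}|,\qquad e_i(x)=\mathbb E_x\sum_t\iota_{ti},\qquad e_{ij}(x)=\mathbb E_x\Big[\sum_t\iota_{tij}+\gamma_{ij}^2\Big].$$

**Lemma 7.** *For every $x$, we have $\sum_ie_i(x)\le C\varepsilon N$ and $\sum_{i\ne j}e_{ij}(x)\le C\bar Q$.*

*Proof.* **Single indices.** Fix a round and its initial state, and drop the subscript $t$. Regard $\mathcal A(\tau)=\sum_i\iota_i$ as a function of $\tau$. By convexity,
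$$e^{u(\zeta_i-1)}\le\cosh(Bu)+B^{-1}(\zeta_i-1)\sinh(Bu).$$
Every nonempty product of distinct factors $\zeta_i-1$ has mean zero. Multiplying these inequalities shows that $\zeta-\mathbf 1$ satisfies the hypothesis of (F5).

Comparing the counts with independent Poisson$(\tau)$ variables gives $I(\zeta;\nu)\le\tau\sum_i\mathbb E\,\mathrm{kl}(\zeta_i,1)$. The new state adds at most $S+1$ to the mutual information. Since $\mathrm{kl}(u,1)\le(u-1)^2$,
$$\mathcal A(\tau)\le\mathbb E|\ell-\mathbf 1|^2\le2B^2\Big(S+1+\tau\sum_iv_i\Big).$$
The law of the states does not depend on $\tau$. By (1) and (2),
$$\sum_t\mathbb E\mathcal A_t(\tau)\le C\varepsilon N\qquad(\tau\le\tau_0).\tag{4}$$
This proves the first claim.

**Pairs.** Realize the counts as Poisson processes in $\tau$. The current counts are sufficient for $\zeta$, so each $\ell_j(\tau)$ is a martingale. Thus
$$\mathcal A(\tau+\eta)-\mathcal A(\tau)=\sum_j\mathbb E\,\mathrm{kl}\big(\ell_j(\tau+\eta),\ell_j(\tau)\big)\ge0.$$
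Condition on the information at time $\tau$. The event that exactly one new point arrives, at index $i$, has probability $\eta\ell_i+O(\eta^2)$. On this event $\ell_j(\tau+\eta)\to\ell_{ij}/\ell_i$ as $\eta\to0$.

We have $\ell_i\,\mathrm{kl}(\ell_{ij}/\ell_i,\ell_j)=\mathrm{kl}(\ell_{ij},\ell_i\ell_j)$. Fatou's lemma therefore gives $\mathcal A'(\tau)\ge\sum_{i\ne j}\iota_{ij}$ almost everywhere. Since $\mathcal A$ is nonnegative and nondecreasing, $\int_0^{\tau_0}\mathcal A'\le\mathcal A(\tau_0)$. Averaging over $\tau$ and using (4),
$$\sum_t\sum_{i\ne j}\mathbb E_x\iota_{tij}\le C\varepsilon N/\tau_0=C\bar Q.$$

**Drift.** By (3), $0\preceq\Gamma_t\preceq\operatorname{diag}(v_t)$. Hence $\sum_j\Gamma_{tij}^2/v_{tj}\le\Gamma_{tii}$, with $0/0=0$. Sum the inequality
$$2|\Gamma_{sij}\Gamma_{tij}|\le\frac{\Gamma_{sij}^2}{v_{sj}}v_{ti}+\frac{\Gamma_{tij}^2}{v_{ti}}v_{sj}$$
over $i,j$ and $s,t\le t_i\wedge t_j$. This gives
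$$\sum_{i,j}\gamma_{ij}^2\le\sum_i\alpha_iV_i,\qquad\text{where }\alpha_i=\sum_{t\le t_i}\Gamma_{tii},\quad V_i=\sum_tv_{ti}.$$

The variables $X_t=(\ell_{ti}-1)^2\mathbf 1\{t\le t_i\}/B^2$ lie in $[0,1]$. Their sum is at most $C$ by the definition of $t_i$. Since $e^{-u}\le1-u/2$ on $[0,1]$, the process
$$\exp\sum_{s\le t}\big(\tfrac12\mathbb E_x[X_s\mid\mathcal F_{s-1}]-X_s\big)$$
is a supermartingale. So $\mathbb E_xe^{\alpha_i/(2B^2)}\le C$. As $V_i\le B^2N$, splitting at $\alpha_i=C\log N$ gives $\mathbb E_x\alpha_iV_i\le C(\log N)\mathbb E_xV_i+C$. Sum over $i$ and use (2). ∎

### B.3 Cutoffs

Let $\Lambda_i=\prod_t\ell_{ti}=d\mathbb P_x^i/d\mathbb P_x$, and let $x^{\oplus i}$ be $x$ with bit $i$ flipped. On transcripts that are possible under $\mathbb P_x^i$, set
$$\chi_i=\big(1-\max\{\|y_i(x)\|,\|y_i(x^{\oplus i})\|\}\big)_+.$$
On other transcripts set $\chi_i=0$. Then $\chi_i$ does not depend on $x_i$. Since $(1-u)e^u\le1$, we have $0\le\chi_i\Lambda_i\le1$.

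Where $\Lambda_i\Lambda_j>0$, define
$$J_{tij}=\frac{c_{tij}}{\ell_{ti}\ell_{tj}},\qquad J_{ij}=\sum_tJ_{tij}.$$
For $i\ne j$, also define
$$P_{ij}=\prod_t(1+J_{tij})=\prod_t\frac{\ell_{tij}}{\ell_{ti}\ell_{tj}}.$$
Thus $\Lambda_i\Lambda_jP_{ij}=d\mathbb P_x^{ij}/d\mathbb P_x$. This density vanishes where $\Lambda_i\Lambda_j=0$.

An *$(i,j)$-face* is a set of four inputs that agree outside $\{i,j\}$. The law $\mathbb P^{ij}$ is the same at its four vertices.

**Lemma 8.**

*(a) $\mathbb E_x^i(1-\chi_i)\le C\big(e_i(x)+e_i(x^{\oplus i})\big)^{1/2}$.*

*(b) For each $(i,j)$-face there is a function $\Xi\ge0$ of the transcript such that*
$$\mathbb E^{ij}\min\{1,\Xi^2\}\le C\sum_{x\in\mathrm{face}}e_{ij}(x).$$
*Moreover, the following holds $\mathbb P^{ij}$-almost surely. If $\Xi\le1$ and neither $\chi_i$ nor $\chi_j$ vanishes on the whole face, then each varies by at most $2\Xi$ over the face, and $P_{ij}\le e$ at every vertex.*

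*Proof.* (a) Under $\mathbb P_x^i$, the conditional mean of $\log\ell_{ti}$ is $\iota_{ti}$, and that of $\varphi(\log\ell_{ti})$ is at most $\iota_{ti}$. Stop when $\|y_i\|_{[t]}$ first exceeds 1. Stopping does not change $\min\{1,\|y_i\|^2\}$.

Before each step up to and including the stopping step, the likelihood ratio of the history is at most $e$. Lemma 6 therefore gives $\mathbb E_x^i\min\{1,\|y_i(x)\|^2\}\le Ce_i(x)$. The same argument applies to $x^{\oplus i}$, which has the same law $\mathbb P^i$. Jensen's inequality proves (a).

(b) Let $q_t^{ab}$, for $a,b\in\{+,-,\perp\}$, be the probability of the observed transition in round $t$. Here $a$ and $b$ give the status of indices $i$ and $j$, and $\perp$ means withheld. Under $\mathbb P^{ij}$ all nine numbers are positive. At the vertex $(a,b)$, put
$$w_t=\log(1+J_{tij})=\log\frac{q_t^{ab}\,q_t^{\perp\perp}}{q_t^{a\perp}\,q_t^{\perp b}}.$$
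Then
$$\log\ell_{ti}+w_t=\log(q_t^{\perp\perp}/q_t^{a\perp})\quad\text{does not depend on }b.\tag{5}$$
The symmetric statement holds for $j$. Directly from the definitions,
$$\mathbb E^{ij}[w_t\mid\mathcal F_{t-1}]=\iota_{tij}-\Gamma_{tij},\qquad\mathbb E^{ij}[\varphi(w_t)\mid\mathcal F_{t-1}]\le\iota_{tij}.$$

Let $t_*$ be the first time at which some vertex has $\|y_i\|_{[t]}>3$, $\|y_j\|_{[t]}>3$ or $\|w\|_{[t]}>1$. Let $\Xi$ be the maximum of $\|w\|_{[t_*\wedge R]}$ over the four vertices.

On $\{t\le t_*\}$, at every vertex $x$, we have $t\le t_i\wedge t_j$, and $d\mathbb P^{ij}/d\mathbb P_x\le e^7$ on $\mathcal F_{t-1}$. Apply Lemma 6 to $w$ stopped at $t_*$. Both $\sum_t\iota_{tij}$ and $(\sum_t|\Gamma_{tij}|)^2$ have nonnegative predictable increments, so we may change measure in each increment at a cost of $e^7$. This proves the moment bound.

Now suppose $\Xi\le1$ and neither cutoff vanishes on the whole face. For one value of $b$ and both values of $a$, we have $\|y_i\|<1$. By (5), $\|y_i\|_{[t_*\wedge R]}<3$ at all four vertices. The same holds for $j$. No stopping condition is met, so $t_*=\infty$.

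It follows from (5) that each cutoff varies by at most $2\Xi$. Finally, $\log P_{ij}=\sum_tw_t\le1$. ∎

### B.4 The score

Write $Y=\sum_ix_i$ and $\omega(y)=(1-|y|/W)_+$. Define
$$\tilde\chi_i=\omega(Y-x_i)\chi_i,\qquad u_i=x_i\tilde\chi_i\Lambda_i,\qquad Z=\sum_iu_i.$$
Then $|u_i|\le1$, and $\tilde\chi_i$ does not depend on $x_i$. Let $\mathcal X=\{x:|Y|\le W+3\}$. Every $(i,j)$-face on which $\tilde\chi_i$ is not identically zero lies in $\mathcal X$.

**Lemma 9.** $\sum_x\mathbb E_xZ^2\le C|\mathcal X|\,\bar Q$.

*Proof.* On the indices with $\Lambda_i>0$, the matrix $(J_{ij})$ is a sum of rescaled covariance matrices, so it is positive semidefinite. Therefore
$$Z^2\le\sum_{i,j}u_iu_j(1+J_{ij})\le\sum_iu_i^2(1+J_{ii})+\sum_{i\ne j}u_iu_jP_{ij}+\sum_{i\ne j}|u_iu_j|\,|P_{ij}-1-J_{ij}|.$$
We bound the three sums in turn.

**First sum.** If $\chi_i>0$, then $\ell_{ti}\ge1/e$ for every $t$, so $J_{ii}\le e^2\sum_tc_{tii}$. By (2) and (3), the expectation of this sum is at most $N+CQ$ for each $x\in\mathcal X$.

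**Second sum.** A change of measure gives
$$\mathbb E_x[u_iu_jP_{ij}]=\mathbb E^{ij}[x_ix_j\tilde\chi_i\tilde\chi_j].$$
On a face, $\tilde\chi_i$ depends only on $x_j$, and $\tilde\chi_j$ depends only on $x_i$. The sum over its four vertices is thus
$$\mathbb E^{ij}\Big[\big(\tilde\chi_i|_{x_j=1}-\tilde\chi_i|_{x_j=-1}\big)\big(\tilde\chi_j|_{x_i=1}-\tilde\chi_j|_{x_i=-1}\big)\Big].$$
The product is zero if either cutoff vanishes on the face. Otherwise Lemma 8(b) bounds it by $C\min\{1,\Xi^2\}+C/W^2$. Summing over the faces in $\mathcal X$ and using Lemma 7 gives at most $C|\mathcal X|(\bar Q+N^2/W^2)$. Recall that $N^2/W^2=\bar Q$.

**Third sum.** Put $E=J_{ij}^2+\sum_tJ_{tij}^2$. Then
$$|P_{ij}-1-J_{ij}|\le CE+P_{ij}\mathbf 1\{P_{ij}>e\}.$$
For $E\le1/4$ this follows from $|\log P_{ij}-J_{ij}|\le\sum_tJ_{tij}^2$. For $E>1/4$ it follows from $e+1+|J_{ij}|\le CE$.

On $\{\chi_i\chi_j>0\}$ we have $t_i=t_j=\infty$ and $\sum_t\big((\ell_{ti}\ell_{tj})^{-1}-1\big)^2\le C$. On this event, Cauchy–Schwarz gives
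$$E\le C\Big(\sum_{t\le t_i\wedge t_j}c_{tij}\Big)^2+C\sum_tc_{tij}^2.$$
By (3), the variables $c_{tij}+\Gamma_{tij}$ are martingale differences. Also $c_{tij}^2\le2B^2\,\mathrm{kl}(\ell_{tij},\ell_{ti}\ell_{tj})$, because both arguments of $\mathrm{kl}$ are at most $B^2$. Hence $\mathbb E_x[|u_iu_j|E]\le Ce_{ij}(x)$.

For the remaining term, Lemma 8(b) gives
$$\mathbb E_x\big[|u_iu_j|P_{ij};\,P_{ij}>e\big]\le\mathbb P^{ij}(\chi_i\chi_j>0,\ P_{ij}>e)\le\mathbb P^{ij}(\Xi>1).$$
Sum over the faces in $\mathcal X$ and apply Lemmas 8(b) and 7. ∎

### B.5 Completing the proof

For odd $y$, let $F(y)$ be the average of $\mathbb E_x^i[\chi_i\mathbf 1_{\rm accept}]$. The average is over a uniform index $i$ and uniform remaining bits with sum $y$.

Fix an even $y\in[0,\Delta]$. Choose $x$ uniformly with $Y=y$, and choose $i$ uniformly among its $+1$ coordinates. Then
$$0\le a(y)-F(y-1)=\mathbb E\big[\mathbf 1_{\rm accept}(1-\chi_i\Lambda_i)\big]\le\mathbb E\,\mathbb E_x^i(1-\chi_i).$$
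Here $x^{\oplus i}$ is uniform with sum $y-2$, and $i$ is uniform among its $-1$ coordinates. Both sets of coordinates have size at least $N/4$. Lemmas 7 and 8(a) give
$$|a(y)-F(y-1)|\le C\sqrt\varepsilon.\tag{6}$$

Put $\tilde F=\omega F$, and let $\mathbb E_{(y)}$ denote expectation with $x$ uniform subject to $Y=y$. By the definition of $Z$,
$$\mathbb E_{(y)}[Z\mathbf 1_{\rm accept}]=\frac{N+y}2\tilde F(y-1)-\frac{N-y}2\tilde F(y+1).$$
Thus $|\tilde F(y+1)-\tilde F(y-1)|\le\frac2N(\mathbb E_{(y)}|Z|+y)$.

Because $W\le\sqrt N$, the levels of $\mathcal X$ have comparable cardinalities. Lemma 9 then gives $\sum_y\mathbb E_{(y)}Z^2\le CW\bar Q$. Telescoping and applying Cauchy–Schwarz,
$$|\tilde F(\Delta-1)-\tilde F(-1)|\le\frac CN\Big(\sqrt{\Delta W\bar Q}+\Delta^2\Big)\le C\sqrt{\Delta/W}.$$
At these two arguments, $|F-\tilde F|\le\Delta/W$. Together with (6), this shows that the original tester satisfies
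$$|a(\Delta)-a(0)|\le Cc_0^{1/4}+2N^{-3}.$$
This is at most $1/10$ for small $c_0$. ∎

## C Proof of Theorem 3

Taking $C_0$ large lets us assume that $\lambda$ exceeds any fixed constant.

**Parameters.** Put $A_0=\min\{\sigma,\kappa,\sqrt{N_*}\}/\lambda^7$, so that $2\le A_0\le N/2$. Choose an even $\Delta$ such that $A:=N/\Delta\in[A_0/2,A_0]$. Set
$$M=\lambda^{-6}\min\{\kappa/A,\ \sigma^2/A^2\}.$$
Then $\lambda\le M\le\kappa$ and $A^2\le N_*$. Since $\kappa\sigma\ge\min\{\kappa^2,\sigma^2\}$, we also have $MA^2\ge\Psi/(2\lambda^{13})$.

Choose $K=2^{r_0}$ in $[mM/40000,\ mM/20000]$. Then $K\ge M$ and $r_0\le2\lambda\le r$. It suffices to rule out every budget $T\le KA^2/\lambda^3$.

**The posteriors.** Let
$$\mu_0\propto e^{-U_0}\quad\text{be}\quad\mathcal N(0,M^{-1}I_{r_0})\otimes\mathcal N(0,I_{r-r_0}).$$
Divide $\mathbb R^r$ into $K$ cells according to the sign vector $o\in\{\pm1\}^{r_0}$ of the first $r_0$ coordinates. Fix a smooth $\beta:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Define
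$$\psi_o(\theta)=\prod_{j\le r_0}\beta\big(4r_0\sqrt M\,o_j\theta_j\big),\qquad f_i=U_0-A\log M\sum_ox_{io}\psi_o.$$
The function $\psi_o$ vanishes outside cell $o$. It equals 1 on a set of $\mu_0$-measure at least $3/(4K)$.

Independently declare each cell *heavy* with probability $1/M$, and *light* otherwise. Draw its string $(x_{io})_i\in\{\pm1\}^N$ uniformly with sum $\Delta$ if it is heavy, and with sum 0 if it is light. Then
$$U=U_0-\log M\sum_{o\text{ heavy}}\psi_o.$$

Every such posterior satisfies Assumption 1. By (F1), its Poincaré constant is at most 1. Also $M^{-1}\le d\rho/d\mu_0\le M$, which gives $\mu_0\le\kappa\rho$ and $|\mathbb E_\rho\theta|\le\sqrt{r_0}$. At most one $\psi_o$ has nonzero derivatives at any point, so
$$\|\nabla^2f_i\|_{\rm tr}\le r+C\lambda^5AM\le\kappa,\qquad|\nabla f_i-\nabla U|^2\le C\lambda^5A^2M\le\sigma^2.$$

Let $\rho_o$ be the posterior mass of cell $o$. Given that $o$ is heavy, the normalizer $\int e^{U_0-U}d\mu_0$ has mean at most $2+M/K\le3$. Markov's inequality gives
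$$\mathbb P\big(\rho_o\ge M/(40K)\mid o\text{ heavy}\big)\ge0.9.\tag{7}$$

**A tester for each cell.** Let $\hat\rho_o$ be the fraction of emitted samples that lie in cell $o$. Fix $o$, the sampler's seed and the strings of all other cells. Call an iteration *active* if one of its chosen points lies in cell $o$.

The tester simulates the sampler. It draws real minibatches for active iterations. It simulates the other iterations with private randomness, which is possible because they do not involve its string. An evaluation of $\nabla f_i$ in cell $o$ requires one read of $x_{io}$.

Put $Q=100T/K$ and $D=kQ$. The tester stops and accepts if it is about to exceed $Q$ reads or $D$ draws. Otherwise it accepts exactly when $\hat\rho_o\ge M/(80K)$. With its counters, it needs $S'=S+O(\lambda)$ bits.

Theorem 2 applies to this tester. Indeed, $Q\le100A^2/\lambda^3$, so case 1 holds if $Q\le c_0N$. If $Q>c_0N$, then $N_*\ge A^2>2N$, and so $N_*\le2N^2/(Sk)$. In that event
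$$S'(D+N)\log N\le C\lambda^2SkQ\le CN^2/\lambda,\qquad(Q+N)\Delta^2\log N\le CN^2/\lambda^2,$$
and case 2 holds.

**The error.** In any run of the sampler:

- at most $K/100$ cells receive more than $Q$ evaluations;
- at most $K/100$ cells are active for more than $D$ draws;
- at most $80K/M$ cells have $\hat\rho_o\ge M/(80K)$.

Averaged over $o$, the acceptance probability given that $o$ is light is thus at most $2(0.02+80/M)\le0.1$. By Theorem 2, the corresponding average given that $o$ is heavy is at most $0.2$.

Together with (7), this shows that a heavy cell has $\rho_o-\hat\rho_o\ge M/(80K)$ with average probability at least $0.7$. Hence
$$\mathbb E\sum_o(\hat\rho_o-\rho_o)^2\ge\frac KM\cdot0.7\cdot\frac{M^2}{6400K^2}>\frac1m.$$
Let $\phi$ equal an independent uniform sign on each cell. The left side is the MSE averaged over $\phi$ and over the posterior. So some posterior and some $\phi$ have MSE above $1/m$.

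For unrestricted samplers, replace $N_*$ by $N$ throughout. Then $Q\le c_0N$, and only case 1 of Theorem 2 is needed. ∎

## D Proof of Theorem 4

Note that $\Psi\ge\kappa$. We first work in exact arithmetic. For a given anchor, or with none, put $H(\theta)=\max_i|G_i(\theta)|$. This function is $\kappa$-Lipschitz and satisfies $H\ge|\nabla U|$.

**Lemma 10.** *Run the ideal proximal chain $(\theta_l)$ from $\rho$. Choose anchors as in Algorithm 1, but draw a fixed anchor, if one is used, from $\rho$. For the function $H$ in force at step $l$,*
$$\|H(\theta_{l+1})\|_p\le Cp^{3/2}\sqrt\Psi.$$

*Proof.* By (F2), $\rho$ has all moments. Integration by parts gives
$$\mathbb E|\nabla U|^p=\mathbb E\operatorname{div}(|\nabla U|^{p-2}\nabla U)\le(p-1)\kappa\,\mathbb E|\nabla U|^{p-2}.$$
Hence $\|\nabla U\|_p^2\le(p-1)\kappa$. In particular, $r=\mathbb E\langle\nabla U,\theta-\mathbb E\theta\rangle\le\sqrt{\kappa r}$, so $r\le\kappa$.

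Since $N^{1/p}\le e$, it remains to bound $\|G_i-\nabla U\|_p$ for each $i$. Without an anchor, it is at most $\sigma$.

With an anchor, $G_i-\nabla U=F(\theta)-F(\tilde\theta)$, where $F=\nabla f_i-\nabla U$. The Jacobian of $F$ has Frobenius norm at most $2\kappa$. Under a law with Poincaré constant $P$, summing over coordinates gives $\mathbb E|F-\mathbb EF|^2\le4\kappa^2P$. Applying (F2) to $|F-\mathbb EF|$ then gives
$$\|F-\mathbb EF\|_p\le Cp\kappa\sqrt P.\tag{8}$$
With $P=1$, this settles the case of a fixed anchor.

For refreshed anchors, condition on the intermediate point $z$. The points $\theta_j$ and $\theta_{j+1}$ then both have law $\rho_z$, whose Poincaré constant is at most $2h$. By (8),
$$\|F(\theta_{j+1})-F(\theta_j)\|_p\le Cp\kappa\sqrt h.$$
Let $\mathsf P$ be the transition operator, and write
$$F(\theta_{j+1})-F(\theta_{j-1})=[F(\theta_{j+1})-\mathsf PF(\theta_j)]-[F(\theta_{j-1})-\mathsf PF(\theta_j)].$$
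The first brackets are forward martingale differences. By reversibility, the second brackets are backward martingale differences. Each has $L^p$ norm at most $Cp\kappa\sqrt h$.

Sum over every second $j$, apply (F4), and treat a possible last step separately. For $u\le\lceil N_*\rceil$, this gives
$$\|F(\theta_u)-F(\theta_0)\|_p\le Cp^{3/2}\kappa\sqrt{N_*h}.$$
In this case $\kappa\sqrt{N_*}=\Psi$ and $h\le1/\Psi$, which proves the claim.  ∎

Fix $\bar H=C_2p^{3/2}\sqrt\Psi$, with $C_2\ge2$ large enough that $\bar H$ is at least $e$ times the bound in Lemma 10. Then choose $c_1$ so that $h\bar H^2\le1/(100p)$.

**Lemma 11.** *Fix $z$ and the anchor. If $\mathbb E_{\rho_z}H^2\le\bar H^2$, then the output of **Step** is within $Ce^{-p/4}$ of $\rho_z$ in total variation.*

*Proof.* Let $\gamma=\mathcal N(z,hI)$. By (F3), $W_2(\rho_z,\gamma)\le h\bar H$, so
$$\mathbb E_\gamma H\le(1+\kappa h)\bar H\le2\bar H.$$
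Gaussian concentration gives $\gamma(H>3\bar H)\le e^{-p}$ and $\mathbb E_\gamma e^{6hH^2}\le C$.

The vectors $g\sin s+g'\cos s$ and $g\cos s-g'\sin s$ are independent standard Gaussians. Given the evaluation point and the index, $V$ is therefore a centered Gaussian with variance at most $3hH^2$. It follows that
$$\mathbb P(|V|>1)\le3e^{-p},\qquad\mathbb Ee^{2|V|}\le C,\qquad\|V-\bar V\|_2\le Ce^{-p/4}.$$

Put $v=\mathbb E[V\mid g]$ and $\bar v=\mathbb E[\bar V\mid g]$. Integrating over $s$ shows that $v=-U(z+\sqrt h\,g)+\text{const}$. Thus $\rho_z\propto e^v\gamma$.

Given $g$, a trial succeeds with probability $e^{\bar v-1}$, so the output law is proportional to $e^{\bar v}\gamma$. By Cauchy–Schwarz and Jensen,
$$\mathbb E|e^v-e^{\bar v}|\le\|v-\bar v\|_2\,\|e^{1+|v|}\|_2\le Ce^{-p/4}.$$
Since $\mathbb Ee^{\bar v}\ge e^{-1}$, normalization changes this bound by only a constant factor. ∎

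**Accuracy.** Under stationarity, Lemma 10 together with the Jensen and Markov inequalities shows that the hypothesis of Lemma 11 fails at a given step with probability at most $e^{-p}$. Drawing the starting point, and a fixed anchor if there is one, from $\mu_0$ multiplies this probability by at most $\kappa^2$. A sweep misses an index with probability at most $Ne^{-2p}$.

Couple the algorithm step by step to independent ideal chains. There are at most $3mb$ steps, so the coupling fails with probability at most $Cmb\kappa^2e^{-p/4}$. By Lemma 1, each ideal final point is within $\sqrt\kappa\,e^{-p}$ of $\rho$. For large $C_1$, the total error is at most $1/(16m)$.

**Budget.** Each trial succeeds with probability at least $e^{-2}$ and uses a Poisson(2) number of tests. We may therefore cap each call of **Step** at $Cp$ trials and $Cp$ tests, with failure probability at most $e^{-p}$. After a failure, the sampler fills its output with arbitrary points.

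A shared sweep costs $kN+O(p(N+N^2/S))=O(pkN_*)$. Refreshed anchors are used only when $\sqrt{N_*}\le\kappa$, and then $b\ge\Psi\ge N_*$. So each group of $k$ chains needs $O(b/N_*)$ sweeps.

A single fixed anchor costs $O(pN^2)$, which is $O(pm\Psi)$ because $m\ge N^2/\kappa^2$. In every case the total budget is $O(pmb)=O(\lambda^6m\Psi)$.

**Storage.** For each chain, store its current point, its anchor and its anchor gradient on a grid of mesh $e^{-p}$. All points used in **Step** are determined by these vectors, $O(p)$ bits of counters and the seed.

Under $\rho$, we have $\mathbb E|\theta|\le2\kappa$ and $\mathbb E|\nabla f_i|\le\sigma+\sqrt\kappa$. Restricting stored coordinates and partial sums to $[-e^p,e^p]$ thus fails with probability at most $e^{O(\lambda)-p}$ per step or sweep.

Each stored vector has rounding error at most $\eta=N\sqrt r\,e^{-p}$. These errors have the following effects.

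- Rounding the current point changes the law of the next $z$ by at most $\eta/\sqrt h$ in total variation.
- A rounded anchor is still a valid anchor, and changes $H$ by at most $2\kappa\eta$. The constants absorb this.
- The error in the anchor gradient changes $V$ by $O(\eta\sqrt h)$ in $L^2$. The proof of Lemma 11 converts this into a total variation error of the same order.
- Before emitting a point, add $\mathcal N(0,\eta I)$ noise. This hides its rounding at a total variation cost of at most $\sqrt\eta$. It moves $\rho$ by at most $\sqrt{\eta\kappa}$, because $\mathbb E_\rho|\nabla U|^2\le\kappa$.

For large $C_1$, these errors and the caps add at most $1/(16m)$ in total. The vectors and counters occupy $O(kr\lambda)\le S/2$ bits when $C_0$ is large, and the flags occupy the other half.

The output is therefore within $1/(8m)$ of $\rho^{\otimes2m}$. For $|\phi|\le1$, the MSE is at most $1/(2m)+4/(8m)=1/m$. ∎
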